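\documentclass[aps,pre,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\cp{\mathcal{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\W{\mathsf{W}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\begin{document}

\title{Joint densities of level spacing ratios for convex potentials:\\ exact form and rate of convergence at a single index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $k$ consecutive spacing ratios in $\beta$-ensembles of $N$ levels, for any $\beta>0$, when the confining energy is a convex symmetric function of the levels. No smoothness is assumed. At every position in the spectrum the joint density is an explicit Vandermonde factor divided by a power of a convex gauge. This gives the tail laws $r^{\beta}$ and $r^{-2-\beta}$, with sharp bounds on their amplitudes. At distance $d$ from the ends of the spectrum, and with no averaging over the index, the logarithms of the ratios are within Wasserstein distance $O((\log d)^{-1+\eps})$ of those of the $\mathrm{Sine}_\beta$ process, uniformly in $N$ and in the energy. An example with a many-body energy shows that the exponent $1$ is optimal in this class. The mean of this distance over the spectrum is $O(N^{-1/2+\eps})$. The densities also converge in uniform relative error, with smaller exponents.
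\end{abstract}

\maketitle

\section{Introduction}

Spacings between energy levels can be compared with random matrix predictions only after division by the local mean spacing, which is often poorly known. Oganesyan and Huse \cite{OH} avoided this step by considering, for ordered levels $\lambda_i$, the ratios
\begin{equation}
r_i=s_{i+1}/s_i,\qquad s_i=\lambda_{i+1}-\lambda_i .
\end{equation}
A surmise for their density, based on $3\times3$ Gaussian matrices, was given in \cite{ABGR}. The use of ratios rests on the expectation that their law depends very little on the confining potential and on the position in the spectrum.

Atas, Bogomolny, Giraud, Vivo and Vivo \cite{source} wrote the joint density of all $N-2$ ratios of a $\beta$-ensemble as a double integral. They evaluated it for the Hermite ensemble and for one Laguerre ensemble. From the marginals for $N=3,4,5$ they suggested that the density of one ratio behaves as $r^\beta$ at zero and as $r^{-2-\beta}$ at infinity, whatever $N$ and the potential. Their formulas leave open the form of the marginals for general $N$, and their limit. For $\beta=2$ the limit was computed in \cite{ABGR}, and Nishigaki \cite{Nishigaki} described it, together with its finite circular version, by differential equations.

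For general $\beta$ the bulk limit is the $\mathrm{Sine}_\beta$ process \cite{KS,VV}. Its universality for smooth potentials with a regular equilibrium density was proved in \cite{BEY,Shcherbina,BFG}. Variational, Gibbsian and loop equation characterizations appear in \cite{EHL,Assiotis,BH}. Spacings at a prescribed index are a separate problem from averaged or fixed-energy statistics. They were treated by Tao \cite{Tao} for the GUE, and by Erd\H{o}s and Yau \cite{EY} for $\beta\ge1$ and regular one-cut $C^4$ potentials. Bekerman, Figalli and Guionnet \cite{BFG} compare smoother potentials with the Gaussian one for all $\beta>0$. In these works the index is of order $N$ and the constants depend on the potential. Johnston \cite{Johnston} recently used log-concavity to bound a single spacing uniformly over convex potentials. He also reports a preprint showing that the $\mathrm{Sine}_\beta$ spacing density divided by $s^\beta$ is log-concave.

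We work in the following class. Let $\Delta(\lambda)=\prod_{i<j}|\lambda_j-\lambda_i|$. An ensemble of levels $\lambda_1<\dots<\lambda_N$ is \emph{admissible} if its density is proportional to
\begin{equation}\label{class}
\Delta(\lambda)^\beta e^{-U(\lambda)},\qquad U:\R^N\to\R\cup\{+\infty\}\ \text{convex and invariant under permutations}.
\end{equation}
We also allow $U$ to be invariant under common translations, in which case \eqref{class} is read on the hyperplane $H_N=\{\sum\lambda_i=0\}$. The main example is $U=\sum V(\lambda_i)$, where $V$ is any convex confining potential on an interval. It may depend on $N$ and may have corners or hard walls.

Fix $\beta>0$ and $k\ge1$. For $1\le j\le N-k-1$, let $\cp_j$ be the joint density of $(r_j,\dots,r_{j+k-1})$, and put $d_j=\min(j,N-k-j)$. For $k=1$ the average of the $\cp_j$ is the marginal $\rho^{(V)}_{\beta,N}$ of \cite{source}. Throughout, positive constants $c,C$ depend only on $\beta$, $k$ and their subscripts. There are three results.

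\begin{enumerate}
\item The closed formulas of \cite{source} extend in form to every admissible ensemble and to every group of consecutive ratios. A \emph{symmetric gauge} is a convex function on $\R^n$ which is positively homogeneous of degree one, invariant under permutations and common translations, and positive on non-constant vectors.

\begin{theorem}\label{T1}
Put $f_i=\sum_{l\le i}r_1\cdots r_l$, $y=(-1,0,f_1,\dots,f_k)$ and $p=(k+1)(1+\beta(k+2)/2)$. For every admissible ensemble and every $j$ there is a symmetric gauge $\nu_j$ on $\R^{k+2}$ such that
\begin{equation}\label{form}
\cp_j(r_1,\dots,r_k)=\Big(\prod_{i=1}^k r_i^{k-i}\Big)\frac{\Delta(y)^\beta}{\nu_j(y)^p}.
\end{equation}
The quotient of $\cp_j$ by the ratio density of the Hermite ensemble with $k+2$ levels lies in $[c,C]$. For $k=1$, the limits of $r^{-\beta}\cp_j(r)$ at $0$ and of $r^{2+\beta}\cp_j(r)$ at $\infty$ exist and belong to
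\begin{equation}\label{amplitude}
[\,2^{-2-3\beta}A_\beta,\ A_\beta\,],\qquad A_\beta=\frac{4^{1+\beta}\,\Gamma(3(1+\beta)/2)}{\Gamma((1+\beta)/2)\,\Gamma(1+\beta)} .
\end{equation}
Both endpoints are attained.
\end{theorem}

\item The density at each index approaches a universal limit, at a rate that does not depend on $U$ or $N$. This is the main result. For two laws of $k$ ratios put
\[
\W(\cp,\tilde\cp)=\inf\ \E\sum_{i=1}^k|\log r_i-\log\tilde r_i|,
\]
where the infimum is over couplings. This distance bounds, for instance, the error in the mean of $\min(r,1/r)$.

\begin{theorem}\label{T2}
The law of $k$ consecutive ratios of $\mathrm{Sine}_\beta$, seen from a typical point, has a density $\cp_\infty$ of the form \eqref{form}. For every $\eps>0$, every admissible ensemble and every $j$,
\begin{align}
\W(\cp_j,\cp_\infty)&\le C_\eps\,\big(\log(2+d_j)\big)^{-1+\eps},\label{single}\\
\frac1N\sum_j\W(\cp_j,\cp_\infty)&\le C_\eps\,N^{-1/2+\eps},\label{average}\\
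\sup_{r\in(0,\infty)^k}\Big|\frac{\cp_j(r)}{\cp_\infty(r)}-1\Big|&\le C\,\W(\cp_j,\cp_\infty)^{1/(p+1)}.\label{relative}
\end{align}
\end{theorem}

\item The exponent in \eqref{single} cannot be improved in the class \eqref{class}.

\begin{theorem}\label{T3}
For every large $d$ there is an admissible ensemble of $2d+1$ levels with $\W(\cp_d,\cp_\infty)\ge c/\log d$.
\end{theorem}

The energy in this example is not of the form $\sum V(\lambda_i)$.
\end{enumerate}

The proofs use the theorems of Pr\'ekopa \cite{Prekopa}, Ball \cite{Ball} and Brascamp and Lieb \cite{BL}, and a version of the usual loop equation. Convexity of local measures is central in \cite{BEY,EY}. The idea of driving two Dyson motions by the same noise comes from \cite{BEYY}, and monotonicity of the dynamics of the spacings was used by Tsai \cite{Tsai}. Our task is to draw all the needed regularity from convexity and symmetry alone, without an equilibrium measure, and then to compare two ensembles with an error that is essentially linear in the perturbing force.

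Section \ref{S2} proves Theorem \ref{T1}. Section \ref{S3} studies the mean spacings. Theorem \ref{T2} is proved in Section \ref{S4} and Theorem \ref{T3} in Section \ref{S5}. Section \ref{S6} treats overlapping ratios, and Section \ref{S7} concludes.

\section{Joint density of ratios for finite matrix size}\label{S2}

\subsection{General results}

A \emph{block} is an interval of indices. The class \eqref{class} has the following closure property.

\begin{lemma}\label{block}
The levels of any block, taken modulo translations, form an admissible ensemble.
\end{lemma}

\begin{proof}
Let $y$ be the levels of the block, and remove $\Delta(y)^\beta$ from \eqref{class}. Consider the set where the other levels are ordered, the lower ones lie below $\min y$, and the upper ones lie above $\max y$. This set is convex. On it, the remaining factor is jointly log-concave and symmetric in $y$. Marginals of log-concave functions are log-concave \cite{Prekopa}. We integrate over the other levels and over the centre of mass.
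\end{proof}

The spacings of a block of $n$ levels therefore have density $\Delta^\beta F$, with $F$ symmetric and log-concave on $H_n$. The convex hull of the permutations of $y\in H_n$ contains the centred ball of radius $c_n|y|$, and $F\ge F(y)$ on this hull. Hence $F$ is positive near $0$. Normalization gives $F(y)\le C_n|y|^{-p}$, with $p=(n-1)(1+\beta n/2)$. By log-concavity, $F$ is bounded and decays exponentially.

Take $n=k+2$ and write the levels, up to translation, as $ty$ with $y=(-1,0,f_1,\dots,f_k)$. The volume element of the spacings is $t^k\,dt\,df$, and $df=\prod r_i^{k-i}dr$. This gives \eqref{form} with
\begin{equation}
\nu_j(y)=\Big(\int_0^\infty t^{p-1}F(ty)\,dt\Big)^{-1/p}.
\end{equation}
Ball's theorem states that this expression is convex whenever $F$ is log-concave and integrable with $F(0)>0$. Evenness of $F$ is not required \cite{Ball,BGVV}. Thus $\nu_j$ is a symmetric gauge.

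The same convex hull shows that $\nu_j(y')\le\nu_j(y)$ for $y,y'\in H_n$ with $|y'|\le c|y|$. So $\nu_j$ is comparable to a multiple of $|y|$, and the normalization of $\cp_j$ fixes the multiple. Using also subadditivity, we obtain
\begin{equation}\label{lip}
c|y|\le\nu_j(y)\le C|y|,\qquad|\nu_j(y)-\nu_j(y')|\le C|y-y'|\qquad(y,y'\in H_n).
\end{equation}

\subsection{Application to the classical ensembles}\label{classical}

For the Hermite ensemble with $N=k+2$, the gauge is a multiple of the Euclidean norm on $H_n$. The comparison in Theorem \ref{T1} therefore follows from \eqref{lip}. For $V(x)=x/2$ on $(0,\infty)$ and $N=k+2$, the gauge is a multiple of $\sum_i(y_i-\min y)$. These are the two closed formulas of \cite{source}.

The circular ensemble, listed from a uniformly chosen eigenangle, is also admissible. Its weight is a product over pairs of the even log-concave function $(\sin(t/2)/t)^\beta\,\mathbf 1_{|t|<2\pi}$. Its density $\cp_j$ does not depend on $j$.

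\subsection{Marginal density of one ratio}

Let $k=1$ and $\nu(r)=\nu_j(-1,0,r)$. After centring, the extreme entries of $(-1,0,r)$ are $-(2+r)/3$ and $(1+2r)/3$. A vector of $H_3$ lies in the convex hull of the permutations of another exactly when its entries lie between the extreme entries of the other. Since $(1+2r)/(2+r)$ increases, $\nu(r)/(2+r)$ is nondecreasing and $\nu(r)/(1+2r)$ is nonincreasing.

The three-level Laguerre ensemble of \cite{source} and its mirror image have ratio densities
\[
\rho_+(r)=A_\beta\frac{(r+r^2)^\beta}{(2+r)^{2+3\beta}},\qquad
\rho_-(r)=A_\beta\frac{(r+r^2)^\beta}{(1+2r)^{2+3\beta}} .
\]
We have shown that $\cp_j/\rho_+$ is nonincreasing and $\cp_j/\rho_-$ is nondecreasing. Each quotient takes the value $1$, because all three functions are probability densities. This proves \eqref{amplitude}, with the endpoints attained by $\rho_\pm$, and completes the proof of Theorem \ref{T1}.

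The tail law does need a hypothesis on $V$. Take the weight $x^{\alpha-1}e^{-x/2}$ with $0<\alpha\le1/2$, which includes real square Wishart matrices. By Fatou's lemma, $\liminf_{r\to\infty}r^{2+\beta}\cp_1(r)$ is at least an integral over configurations with $\lambda_1=\lambda_2$. The integrand behaves as $\lambda_2^{2\alpha-2}$ near $0$, so this limit is infinite.

\section{Mean spacings and mean forces}\label{S3}

\subsection{Basic identities}

We relabel indices freely. For a block $I=[i,j]$ with $i<j$, write
\[
|I|=j-i,\qquad s(I)=\lambda_j-\lambda_i,\qquad m(I)=m_j-m_i=\E s(I),\qquad a_i=\E s_i .
\]
The $m_i$ are defined up to a common constant. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and put $q_0=1+\beta/2$.

By Lemma \ref{block}, one spacing has density $s^\beta F(s)$ with $F$ log-concave and nonincreasing. Let $t_0=\sup\{t:F(t)\ge F(0)/e\}$. Then $F(t)\le F(0)e^{-t/t_0}$ for $t>t_0$. So the mean is comparable to $t_0$, the tail is exponential on this scale, and the density is at most $Cs^\beta/t_0^{1+\beta}$. Minkowski's inequality and the convexity of $1/t$ then give, for every block,
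\begin{equation}\label{moments}
\|s(I)\|_q\le C_q\,m(I)\quad(q<\infty),\qquad\|1/s(I)\|_{q_0}\le C/m(I).
\end{equation}

Call an ensemble on $H_n$ \emph{smooth} if $g=\nabla U$ is Lipschitz. The envelopes $\inf_{y'}[U(y')+|y-y'|^2/\delta]$ are smooth, convex and symmetric. They increase to $U$ almost everywhere as $\delta\to0$, and they have a common linearly growing lower bound. The expectations used below converge under this approximation by dominated convergence, so we may assume smoothness when convenient.

Put $h_i(\lambda)=\sum_{j\ne i}(\lambda_i-\lambda_j)^{-1}$ and $\bar h_i=\E h_i$. The density vanishes when two levels meet. Integration by parts therefore gives, for a Lipschitz vector field $v$ on $H_n$,
\begin{equation}\label{ward}
\E\sum_iv_ig_i=\E\operatorname{div}v+\beta\,\E\sum_iv_ih_i,\qquad
\sum_iv_ih_i=\sum_{i<j}\frac{v_j-v_i}{\lambda_j-\lambda_i}.
\end{equation}
Convexity and symmetry imply $g_1\le\dots\le g_n$ on ordered configurations. Constant fields give $\E g_i=\beta\bar h_i$. Hence \emph{the mean forces $\bar h_i$ are nondecreasing in $i$}.

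Each block has its own forces, obtained by summing over that block only. Deleting the first or the last level adds an increasing sequence to the remaining $h_i$. So \emph{passing to a smaller block increases the differences $h_j-h_i$, $i<j$}.

For three levels, monotonicity gives $\E s_1^{-1}\le3\,\E s_2^{-1}$, and the same with $s_1$ and $s_2$ exchanged. By \eqref{moments},
\begin{equation}\label{adjacent}
c\le a_{i+1}/a_i\le C .
\end{equation}

\subsection{Slow variation of the mean spacings}

We begin with a deterministic statement.

\begin{lemma}\label{flat}
Let $\gamma_{-n}<\dots<\gamma_n$, with $h_i(\gamma)$ nondecreasing. Then $(\gamma_L-\gamma_0)/(\gamma_0-\gamma_{-L})\to1$ as $n/L\to\infty$, uniformly in $\gamma$ and $L\ge1$.
\end{lemma}

\begin{proof}
The hypothesis passes to blocks. As above, adjacent spacings $b_i=\gamma_{i+1}-\gamma_i$ differ by a factor at most $3$.

Two nondecreasing sequences of length $M$ satisfy
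\[
\sum_{i<j}(u_j-u_i)\sum_{i<j}(v_j-v_i)\le M^2\sum_{i<j}(u_j-u_i)(v_j-v_i).
\]
Indeed, by bilinearity it suffices to take unit steps at positions $l\le l'$, and then the claim is $l(M-l)l'(M-l')\le M^2l(M-l')$. Apply this to $h$ and $\gamma$ on the block $[-2L,2L]$. The right side equals $M^3\binom M2$ with $M=4L+1$. On the left, the first sum is $2\sum_{i<j}(j-i)/(\gamma_j-\gamma_i)\ge cL^3/|\gamma_{\pm L}-\gamma_0|$, and the second is at least $L^2(\gamma_L-\gamma_{-L})$. Thus
\[
|\gamma_{\pm L}-\gamma_0|\ge c(\gamma_L-\gamma_{-L}).
\]
With the centre moved to $\pm L$, this gives $|\gamma_{\pm2L}-\gamma_0|\ge(1+c)|\gamma_{\pm L}-\gamma_0|$ for $3L\le n$. By iteration,
\begin{equation}\label{far}
|\gamma_{\pm n}-\gamma_0|/(\gamma_L-\gamma_{-L})\to\infty\qquad(n/L\to\infty).
\end{equation}

For distinct $i,j\in[-n,n-1]$ put $q_{ij}=[(\gamma_i-\gamma_j)(\gamma_{i+1}-\gamma_{j+1})]^{-1}$. The inequality $h_{i+1}\ge h_i$ reads
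\[
\sum_jq_{ij}(b_i-b_j)\le e_i:=\frac1{\gamma_{i+1}-\gamma_{-n}}+\frac1{\gamma_n-\gamma_i}.
\]
Let $\eta(t)$ equal $1$ on $[\gamma_{-L},\gamma_L]$ and vanish outside $[\gamma_{-n},\gamma_n]$. Let $\eta_i$ be its mean on $[\gamma_i,\gamma_{i+1}]$. Multiplying by $\eta_i^2b_i$ and summing, we get
\[
\sum_{i<j}q_{ij}(\eta_ib_i-\eta_jb_j)^2\le\sum_{i<j}q_{ij}b_ib_j(\eta_i-\eta_j)^2+\sum_i\eta_i^2b_ie_i
\le C\iint_{\R^2}\frac{(\eta(t)-\eta(t'))^2}{(t-t')^2}\,dt\,dt'.
\]
The last step uses Jensen's inequality and the bound $q_{ij}\le16/(t-t')^2$ for $t,t'$ in the $i$th and $j$th intervals. The terms $e_i$ are covered by the part of the integral with $t'\notin[\gamma_{-n},\gamma_n]$.

A logarithmic cutoff between radii $t_1\ll t_2$ makes the double integral $O(1/\log(t_2/t_1))$. By \eqref{far}, it can therefore be made $o(1)$. On the left, keep the pairs $-L\le i<0\le j<L$. By Cauchy--Schwarz they contribute at least $(\gamma_L+\gamma_{-L}-2\gamma_0)^2/(\gamma_L-\gamma_{-L})^2$.
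\end{proof}

Call a block $B$ \emph{deep} if there are at least $|B|\log|B|$ levels on each side of it.

\begin{lemma}\label{slow}
For blocks $I\subset J$ inside a deep block, and for every $\eps>0$,
\begin{equation}\label{regular}
C_\eps^{-1}(|I|/|J|)^{1+\eps}\le m(I)/m(J)\le C_\eps(|I|/|J|)^{1-\eps}.
\end{equation}
\end{lemma}

\begin{proof}
Take any sequence of ensembles with $J=[0,L]$ and $L\to\infty$. Consider the block $[-n,n]$ with $n=\lfloor L\log L\rfloor$, which we may assume smooth. Let $\gamma$ maximize its density. Then $\beta h(\gamma)=g(\gamma)$ is nondecreasing. Scale so that $\gamma_L-\gamma_0=1$. Apply Lemma \ref{flat} to adjacent blocks of length $\lfloor L/M\rfloor$, for each fixed $M$. It gives $\gamma_j-\gamma_i=(j-i)/L+o(1)$ uniformly for $i,j\in[-L,2L]$.

Now use \eqref{ward} with $v=\lambda-\gamma$, together with $\sum_i v_i(g_i(\lambda)-g_i(\gamma))\ge0$. With the convex function $\Psi(t)=t+1/t-2$, this yields
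\[
\sum_{i<j}\Psi\Big(\frac{m_j-m_i}{\gamma_j-\gamma_i}\Big)\le\E\sum_{i<j}\Psi\Big(\frac{\lambda_j-\lambda_i}{\gamma_j-\gamma_i}\Big)\le\frac{2n}\beta=o(L^2).
\]
So $m_j-m_i=(j-i)/L+o(1)$ for all but $o(L^2)$ pairs in $[-L,2L]$. Since $m$ is increasing, the same holds for all pairs in $[0,L]$.

Consequently the quotient of $m(I)/|I|$ by $m(J)/|J|$ lies in $[2^{-\eps},2^\eps]$ whenever $|I|\ge|J|/2$ and $|J|\ge C_\eps$. A general $I$ is joined to $J$ by successive doublings. The steps below length $C_\eps$ cost a constant, by \eqref{adjacent}.
\end{proof}

We call an admissible ensemble \emph{regular} if \eqref{regular} holds for all its blocks and all $\eps$. Deep blocks are regular. So are their close smooth approximations, after doubling the constants.

\begin{lemma}\label{conc}
In a regular ensemble, for $I\subset J$ and $q<\infty$,
\begin{equation}\label{fluct}
\|s(J)/m(J)-1\|_q\le C_{q,\eps}|J|^{\eps-1},\qquad\|s(I)/s(J)\|_q\le C_q\,m(I)/m(J).
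\end{equation}
Moreover $\E(\lambda_j-\lambda_i)^{-1}=(1+e_{ij})/(m_j-m_i)$, with $e_{ij}\ge0$ and $\sum_je_{ij}\le C$.
\end{lemma}

\begin{proof}
The Hessian of $U-\beta\log\Delta$ is at least $\beta Q$, where $Q(v)=\sum_{i<j}(v_i-v_j)^2/(\lambda_i-\lambda_j)^2$. The Brascamp--Lieb inequality \cite{BL} gives, for a function $f$ of the spacings,
\begin{equation}\label{BL}
\beta\operatorname{Var}f\le\E\sup_v\frac{(v\cdot\nabla f)^2}{Q(v)}\le\E\sum_is_i^2\Big(\frac{\partial f}{\partial s_i}\Big)^2.
\end{equation}
Join an endpoint of $J=[i,j]$ to $J$ through nested blocks $J_t$, doubling the number of levels at each step except possibly the last. The means of $v$ on $J_{t-1}$ and $J_t$ differ by at most $C\sqrt{Q(v)}\,s(J_t)/|J_t|$. By \eqref{moments} and \eqref{regular},
\[
\sum_t\|s(J_t)\|_2/|J_t|\le C_\eps\,m(J)|J|^{\eps-1}.
\]
Doing this from both endpoints bounds $v_j-v_i$, and \eqref{BL} proves the first estimate for $q=2$. The centred $L^q$ norms of a log-concave variable are comparable \cite{BGVV}, which gives all $q$.

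In particular, the event $s(J)<m(J)/2$ has probability smaller than any power of $1/|J|$. Splitting on this event gives the second estimate, since $s(I)\le s(J)$ and $m(I)/m(J)\ge c|J|^{-2}$. Finally,
\[
e_{ij}=\E\frac{(s(J)-m(J))^2}{s(J)\,m(J)}\le C|J|^{-3/2}
\]
by H\"older's inequality and \eqref{moments}.
\end{proof}

Put $G(z)=\sum_i(m_i-z)^{-1}$ for $\im z>0$. Symmetrizing the sum and using Lemma \ref{conc}, we get, in every regular ensemble,
\begin{equation}\label{loop}
2\sum_i\frac{\bar h_i}{m_i-z}=-\sum_{i\ne j}\frac{1+e_{ij}}{(m_i-z)(m_j-z)}=-G(z)^2+O\Big(\frac{\im G(z)}{\im z}\Big).
\end{equation}

\subsection{Variation of the mean force}

The next lemma is the source of the logarithm in \eqref{single}.

\begin{lemma}\label{force}
In a regular ensemble indexed by $[-K,K]$, for $1\le L\le K/2$,
\[
\bar h_L-\bar h_{-L}\le\frac{CL}{(m_L-m_{-L})\log(K/L)}.
\]
\end{lemma}

\begin{proof}
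Set $m_0=0$ and $\delta=\bar h_L-\bar h_{-L}$. On a block of $n$ levels, $\sum_{i<j}(\bar h_j-\bar h_i)(m_j-m_i)=n\sum_{i<j}(1+e_{ij})$. For the block $[-2L',2L']$ this gives
\begin{equation}\label{virial}
\delta\le CL'/(m_{L'}-m_{-L'})\qquad(L\le L'\le K/2).
\end{equation}
This settles the case of bounded $K/L$.

Let $y$ range from $y_0=m_L-m_{-L}$ to $y_1=m_{\lfloor K/2\rfloor}-m_{-\lfloor K/2\rfloor}$, and define
\[
A(y)=\sum_i\frac y{m_i^2+y^2},\qquad T_\pm(y)=\sum_{\pm i>0}\frac{|m_i|}{m_i^2+y^2},\qquad T=\min(T_+,T_-).
\]
In \eqref{virial}, take the largest $L'$ with $m_{L'}-m_{-L'}\le y$. This gives $\delta\le CA$. We claim that also $\delta T\le CA^2$, and we may assume $T>3A$.

Each term of $T_\pm$ is at most $1/(2y)$. We can therefore shorten one side of the block so that both sums lie in $[T,T+1/(2y)]$. The new block contains $[-L,L]$, because those indices contribute at most $A$. For the new block write $G(\ii y)=S+\ii A'$, so that $|S|\le1/(2y)$ and $1/y\le A'\le A$. Set
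\[
v_i=\re\frac{1+\ii S/A'}{m_i-\ii y}=\frac{m_i-yS/A'}{m_i^2+y^2}.
\]
The $v_i$ sum to zero and change sign once, from negative to positive. So all the sums $\sum_{i>l}v_i$ are nonnegative. For $-L\le l<L$ they are at least $T-3A/2\ge T/2$. Summation by parts, with the forces of the new block, gives $\sum v_i\bar h_i\ge\delta T/2$. By \eqref{loop} the same sum is at most $CA^2$. This proves the claim.

Let $\Phi(y)=\sum_i(|m_i|+y)^{-1}$. Since $|m_i|$ and $|m_{-i}|$ are comparable, $\Phi\le C(T+A)$. Also $A\le-2y\Phi'$. Hence
\[
\delta\,\Phi\le CA^2\le C(y\Phi')^2,\qquad\text{so that}\qquad-(\sqrt\Phi)'\ge c\sqrt\delta/y .
\]
Integration gives $\Phi(y_0)\ge c\,\delta\log^2(y_1/y_0)$, and therefore $\delta\log(y_1/y_0)\le CA(y_0)$. By \eqref{regular}, $A(y_0)\le CL/y_0$ and $y_1/y_0\ge c\sqrt{K/L}$.
\end{proof}

For an integer $R\ge1$, call the index $j$ \emph{$R$-good} if some deep block contains $[j-R^2,j+R^2]$ and has mean forces satisfying
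\begin{equation}\label{good}
a_j|\bar h_{j+i}-\bar h_j|\le1/R+|i|/R^2\qquad(|i|\le R^2).
\end{equation}
We write $X\prec Y$ if $X\le C_\eps R^\eps Y$ for every $\eps>0$.

\begin{lemma}\label{linear}
Suppose that $0$ is $R$-good and $R$ is large. After multiplying the levels by a suitable constant, the block $[-R^2,R^2]$, with its own forces, satisfies
\begin{equation}\label{profile}
|m_i-m_0-i|\prec1+i^2/R^2,\qquad a_i+1/a_i\prec1,\qquad\bar h_R-\bar h_{-R}\prec1/R .
\end{equation}
\end{lemma}

\begin{proof}
First normalize $a_0=1$ and $m_0=0$, and let $K=R^2$. Then $a_i+1/a_i\prec1$ on $[-K,K]$ by \eqref{regular}.

For $|i|\le K/2$, deleting a level with $|j|>K$ from the deep block changes $\bar h_i-\bar h_0$ by at most
\[
\E\frac{|\lambda_i-\lambda_0|}{|\lambda_j-\lambda_i|\,|\lambda_j-\lambda_0|}\le C_\eps|i|\,|j|^{\eps-2}.
\]
Here we used H\"older's inequality, \eqref{moments} and the second bound in \eqref{fluct}. In the block $[-K,K]$ we also have $|\bar h_i|\prec1$ for all $i$. The forces of this block thus satisfy $|\bar h_i-\bar h_0|\prec1/R+|i|/R^2$ throughout.

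Let $z=t+\ii y$, with $m_{-K}\le t\le m_K$ and $1\le y\le K$. Then $1\prec\im G(z)$ and $\sum_i|m_i-z|^{-1}\prec1$. Choose $\zeta$ with $\im\zeta\ge0$ and $\zeta^2=\bar h_0^2-2\sum_{i\ne0}(\bar h_i-\bar h_0)/m_i$. Equation \eqref{loop} gives
\[
|(G+\bar h_0)^2-\zeta^2|\prec\frac1y+\sum_{i\ne0}\frac{|\bar h_i-\bar h_0|\,|z|}{|m_i|\,|m_i-z|}\prec\frac1y+\frac1R+\frac{|z|}{R^2}.
\]
The middle term on the right is at most the sum of the other two. Since $|G+\bar h_0+\zeta|\ge\im G$, we obtain $|G+\bar h_0-\zeta|\prec1/y+|z|/R^2$.

Integrate $G$ from $\ii$ to $m_j+\ii$. Termwise integration along the horizontal segment shows that the imaginary part differs from $\pi j$ by $\prec1$. Next move the path to the other three sides of the rectangle reaching height $|j|$, and use the last estimate. The result is
\[
|\pi j-m_j\im\zeta|\prec1+j^2/R^2 .
\]
The case $j=R$ gives $1\prec\im\zeta\prec1$. We multiply the levels by $\im\zeta/\pi$.
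\end{proof}

\section{Convergence of the joint density at a single index}\label{S4}

\subsection{A coupling of two ensembles}

\begin{lemma}\label{dynamics}
Take two smooth admissible ensembles on $H_n$. There is a stationary continuous process $(\lambda(t),\tilde\lambda(t))$ whose components have these laws at each time, such that $w=\lambda-\tilde\lambda$ is absolutely continuous and
\begin{equation}\label{ode}
\dot w_i=\beta\sum_{j\ne i}\kappa_{ij}(w_j-w_i)-g_i+\tilde g_i,\qquad\kappa_{ij}=\frac1{(\lambda_i-\lambda_j)(\tilde\lambda_i-\tilde\lambda_j)}.
\end{equation}
Moreover $\mathbb P(\sup_{t\le\tau}|\lambda_i(t)-\lambda_i(0)|>u)\le Ce^{-cu^2/\tau}$, and the same holds for $\tilde\lambda$.
\end{lemma}

\begin{proof}
In the energy $\mathcal H=U-\beta\sum_{i<j}\log(\lambda_j-\lambda_i)$, replace the logarithm on $(-\infty,\delta]$ by its tangent at $\delta$. The resulting $\mathcal H_\delta$ has a Lipschitz gradient on all of $H_n$. As $\delta\to0$, its Gibbs measure converges to the given ensemble. The gradient is bounded in $L^{q_0}$ of this measure uniformly in $\delta$, because $q_0<1+\beta$.

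Run $d\lambda=-\nabla\mathcal H_\delta\,dt+\sqrt2\,dB$ from equilibrium. Do the same for $\tilde\lambda$, with the same Brownian motion $B$ on $H_n$. Each process is reversible. Subtracting the equation of the reversed process, as in \cite{LZ}, gives
\[
\lambda(t)-\lambda(0)=2^{-1/2}\big(B(t)+\hat B(\tau-t)-\hat B(\tau)\big)\qquad(0\le t\le\tau),
\]
where $\hat B$ is also a Brownian motion. This proves the tail bound and tightness on path space.

Shift time by a uniform variable in $[0,1/\delta]$ and take a subsequential limit. The limit is stationary. The drifts are uniformly integrable, and for small $\delta$ they equal the true drifts on any compact set of strictly ordered configurations. So the integrated equation for $w$ passes to the limit. It is \eqref{ode}, since $h_i(\lambda)-h_i(\tilde\lambda)=\sum_j\kappa_{ij}(w_j-w_i)$.
\end{proof}

\subsection{Comparison at good indices}

\begin{proposition}\label{compare}
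If the index $0$ is $R$-good in two admissible ensembles, then $\W(\cp_0,\tilde\cp_0)\prec1/R$.
\end{proposition}

\begin{proof}
By Theorem \ref{T1} we have $\W\le C$, so we may take $R$ large. Restrict both ensembles to $[-R^2,R^2]$ and scale them as in Lemma \ref{linear}. Replace them by arbitrarily close smooth ensembles, which are regular and satisfy \eqref{profile}, and apply Lemma \ref{dynamics}. For $-R\le l<R$ put
\[
\xi_l=s_l-\tilde s_l=w_{l+1}-w_l,\qquad b_l=\min(R-l,\,R+l+1).
\]

\emph{Step 1: an inequality for $|\xi_l|$.} Let $(\mathcal Kw)_i=\sum_{|j|\le R,\,j\ne i}\kappa_{ij}(w_j-w_i)$. In $(\mathcal Kw)_{l+1}-(\mathcal Kw)_l$, the coefficient of $\xi_u$ is
\[
\sum_{u<j\le R}(\kappa_{l+1,j}-\kappa_{lj})\quad\text{if }u>l,\qquad
\sum_{-R\le j\le u}(\kappa_{lj}-\kappa_{l+1,j})\quad\text{if }u<l.
\]
Both are nonnegative.

A level $j>R$ contributes to $\dot\xi_l/\beta$ the amount
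\[
-\kappa_{lj}\xi_l+(\kappa_{l+1,j}-\kappa_{lj})(w_j-w_{l+1}).
\]
The first term decreases $|\xi_l|$. The second has modulus at most
\begin{equation}\label{outside}
\Big|\frac1{\lambda_j-\lambda_{l+1}}-\frac1{\tilde\lambda_j-\tilde\lambda_{l+1}}\Big|
\Big(\frac{s_l}{\lambda_j-\lambda_l}+\frac{\tilde s_l}{\tilde\lambda_j-\tilde\lambda_l}\Big).
\end{equation}
By \eqref{moments}, \eqref{fluct} and \eqref{profile}, the first factor is $\prec(1+j^2/R^2)/(j-l)^2$ in $L^q$ for fixed $q<q_0$. The second is $\prec1/(j-l)$ in every $L^q$. The sum of \eqref{outside} over $R<j\le R^2$ therefore has mean $\prec b_l^{-2}$. The levels $j<-R$ are treated symmetrically.

Define $X$ by $X_{l+1}-X_l=|\xi_l|$. We have shown that, for almost every time,
\[
\frac d{dt}|\xi_l|\le\beta\big[(\mathcal KX)_{l+1}-(\mathcal KX)_l\big]+\sigma_l .
\]
Here $\sigma_l\ge0$ is the sum of $g_{l+1}-g_l$, of $\tilde g_{l+1}-\tilde g_l$, and of $\beta$ times the terms \eqref{outside} from both sides. Since $\E g_i=\beta\bar h_i$, the last bound in \eqref{profile} gives
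\begin{equation}\label{source}
\sum_lb_l\,\E\sigma_l\prec1 .
\end{equation}

Let $(\psi_i)_{|i|\le R}$ have sum zero and tail sums $\phi_l=\sum_{i>l}\psi_i\ge0$. Multiply by $\phi_l$, sum by parts and integrate in time:
\begin{equation}\label{test}
\frac\beta\tau\int_0^\tau\sum_l\Lambda_l[\psi]\,|\xi_l|\,dt\le\frac1\tau\sum_l\phi_l\big(|\xi_l(0)|-|\xi_l(\tau)|\big)+\frac1\tau\int_0^\tau\sum_l\phi_l\sigma_l\,dt,
\end{equation}
where
\[
\Lambda_l[\psi]=\sum_{-R\le i\le l<j\le R}\kappa_{ij}(\psi_j-\psi_i).
\]
This holds path by path, so $\psi$ may be random.

\emph{Step 2: a likely event.} Fix a small $\theta>0$, on which constants may now depend. Put $\ell=\lfloor R^\theta\rfloor$ and $\tau=\ell^{-3}$. Call the spacing $l$ \emph{open} if $s_l(t)$ and $\tilde s_l(t)$ are both at least $1/\ell$ throughout $[0,\tau]$. Let $\Omega$ be the event that the following hold in $[-R,R]$:
\begin{itemize}
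\item $|\lambda_j-\lambda_i-(j-i)|\le\ell$ for all $i,j$ and all $t\in[0,\tau]$, and likewise for $\tilde\lambda$;
\item any $\ell$ consecutive spacings include an open one.
\end{itemize}
We claim that $\mathbb P(\Omega^c)$ is smaller than any power of $1/R$.

By Lemma \ref{dynamics}, we may assume that no level moves by more than $1/(2\ell)$. The first condition then follows from \eqref{fluct} and \eqref{profile}. For the second, let $\chi$ equal $1$ on $[0,2/\ell]$, vanish on $[4/\ell,\infty)$, and be linear in between. The sum $f$ of $\chi(s_l)$ over $\ell$ consecutive spacings has mean $\prec1$ by \eqref{moments}. It also satisfies $\sum s_l^2(\partial f/\partial s_l)^2\le4\ell$. The Poincar\'e inequality \eqref{BL} therefore gives exponential concentration on the scale $\sqrt\ell$ \cite{Ledoux}. With the required probability, fewer than half of these spacings are below $2/\ell$ at time $0$, in each ensemble. So one of them is open, and the claim follows.

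The variables $|\xi_l|$ and $\kappa_{l,l+1}|\xi_l|=|1/s_l-1/\tilde s_l|$ are $\prec1$ in $L^{q_0}$. Their expectations on $\Omega^c$ are thus negligible.

\emph{Step 3: an averaged bound.} Take $\psi_i=i/R$. Then $0\le\phi_l\le b_l$ and $\Lambda_l[\psi]\ge0$. On $\Omega$ we have $\Lambda_l[\psi]\ge cb_l/R$. Stationarity, \eqref{source} and \eqref{test} give
\begin{equation}\label{mean}
\sum_lb_l\,\E|\xi_l|\prec R .
\end{equation}

\emph{Step 4: a test vector centred at $0$.} Put $L=\ell^8$, $\rho_i=\sqrt{i^2+L^2}$ and $\psi_i=i/\rho_i^2=\re(i-\ii L)^{-1}$. Then
\begin{equation}\label{psi}
|\psi_j-\psi_i|\le\frac{|j-i|}{\rho_i\rho_j},\qquad0\le\phi_l\le\frac{Cb_l\log R}R .
\end{equation}
Define $\Lambda_l^0$ in the same way as $\Lambda_l$, with $\kappa^0_{ij}=((j-i)^2-\frac14)^{-1}$ in place of $\kappa_{ij}$. This kernel telescopes, so
\[
\Lambda^0_l[\psi]=\sum_{|j|\le R}\omega_l(j)\psi_j,\qquad\omega_l(j)=\frac1{j-l-\frac12}-\frac1{j\pm(R+\frac12)},
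\]
with the plus sign for $j>l$ and the minus sign otherwise. Partial fractions give
\[
\sum_{j\in\mathbb Z}\frac{\psi_j}{j-l-\frac12}=\frac{\pi L\coth\pi L}{(l+\frac12)^2+L^2}.
\]
For $|l|\le R/2$, this differs from $\Lambda_l^0[\psi]$ by $O(R^{-1}\log R)$. For $|l|>R/2$, \eqref{psi} gives $|\Lambda^0_l[\psi]|\le Cb_lR^{-2}\log R$ directly. Hence, for all $l$,
\begin{equation}\label{poisson}
\Lambda_l^0[\psi]\ge c\,\ell^8/\rho_l^2-C\ell^8b_l/R^2 .
\end{equation}

\emph{Step 5: removing the small spacings.} The true coefficients $\kappa_{ij}$ are unbounded, so we adapt $\psi$ to the path. On $\Omega$, the open spacings cut $[-R,R]$ into cells of at most $\ell$ sites. Let $\psi^*=\psi$ on the cells that meet $[0,k+1]$, where the increments of $\psi$ are at least $1/(2L^2)$. On every other cell, let $\psi^*$ be the average of $\psi$ over that cell. Off $\Omega$, let $\psi^*=0$. The tail sums $\phi^*_l$ are nonnegative, since on $\Omega$ they interpolate values of $\phi$ linearly. On $\Omega$, \eqref{psi} gives
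\[
|\phi_l^*-\phi_l|\le\frac{C\ell^2}{\rho_l^2},\qquad|\psi^*_j-\psi^*_i|\le\frac{C\ell\,|j-i|}{\rho_i\rho_j}.
\]
In particular $\phi_l^*\le Cb_lR^{-1}\log R$.

We now compare $\Lambda_l[\psi^*]$ with $\Lambda^0_l[\psi^*]$ on $\Omega$. If $i<j$ lie in different cells, both distances are at least $1/\ell$ and within $\ell$ of $j-i$. Thus $|\kappa_{ij}-\kappa^0_{ij}|\le C\ell^5/(j-i)^3$. If they lie in the same cell, then $\psi_j^*\ge\psi_i^*$ and $\kappa^0_{ij}\le C\ell/(j-i)^3$, and we discard the nonnegative term containing $\kappa_{ij}$. For the pairs $(l,l+1)$ with $0\le l\le k$, we keep that term instead. In all, the loss is at most
\[
C\ell^6\sum_{i\le l<j}\frac1{\rho_i\rho_j(j-i)^2}\le\frac{C\ell^6\log R}{\rho_l^2}.
\]
To see the last bound when $l\ge0$, use $\rho_j\ge\rho_l$, sum over $j$, and then use $\rho_i+l-i\ge\rho_l$. The other case is symmetric.

Next, $|\omega_l(u+1)-\omega_l(u)|\le C(1+|u-l|)^{-2}$. Summation by parts gives $|\Lambda^0_l[\psi^*-\psi]|\le C\ell^2/\rho_l^2$. Both errors are absorbed by the first term of \eqref{poisson}. On $\Omega$ we obtain
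\[
\Lambda_l[\psi^*]\ge\frac{c\,\ell^8}{\rho_l^2}+\frac{\kappa_{l,l+1}}{2L^2}\,\mathbf 1_{0\le l\le k}-\frac{C\ell^8b_l}{R^2}.
\]

Use $\psi^*$ in \eqref{test} and take expectations. In the first term on the right, stationarity allows us to replace $\phi^*$ by $\phi^*-\phi$. Up to a negligible error, that term is at most $C\ell^5\sum_l\E|\xi_l|/\rho_l^2$, and it is absorbed on the left. With \eqref{source} and \eqref{mean}, we conclude that
\[
\ell^8\sum_l\frac{\E|\xi_l|}{\rho_l^2}+\frac1{L^2}\sum_{l=0}^k\E\Big|\frac1{s_l}-\frac1{\tilde s_l}\Big|\prec\frac{\ell^8}R .
\]
Finally, $|\log s-\log\tilde s|\le|s-\tilde s|+|1/s-1/\tilde s|$. Hence $\W(\cp_0,\tilde\cp_0)\prec R^{24\theta-1}$, and $\theta$ was arbitrary.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\emph{Relative error.} Take two densities of the form \eqref{form}, with gauges $\nu$ and $\tilde\nu$. Normalize the $k+1$ spacings to have sum one. On this simplex the densities are $\Delta^\beta\nu^{-p}$ and $\Delta^\beta\tilde\nu^{-p}$. By \eqref{lip}, the function $D=\nu^{-p}-\tilde\nu^{-p}$ is bounded and Lipschitz on the simplex, hence also Lipschitz in the variables $\log r_i$. Using $D$ as a test function gives $\int D^2\Delta^\beta\le C\W$.

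Let $u=\max|D|$. Shrink the simplex by a factor $cu$ towards a point where this maximum is reached. On the image, $|D|\ge u/2$ and the integral of $\Delta^\beta$ is at least $cu^{p-1}$. Thus $u^{p+1}\le C\W$. Together with \eqref{lip}, this proves \eqref{relative} for any two densities of the form \eqref{form}.

\emph{A single index.} Let $d=d_j$ be large. The block of radius $\lfloor\sqrt d\rfloor$ around $j$ is deep. By Lemma \ref{force} and \eqref{regular},
\[
a_j|\bar h_{j+i}-\bar h_j|\le C_\eps|i|^\eps/\log d\qquad(|i|\le\log^2d).
\]
For $d\ge C_\eps$, the index $j$ is therefore $R$-good for every $R\le(\log d)^{1-3\eps}$.

Apply this to the middle index of circular ensembles of growing size. By Proposition \ref{compare}, their ratio laws form a Cauchy sequence for $\W$. Their gauges then converge uniformly on the simplex, so the limit $\cp_\infty$ has the form \eqref{form}. The rescaled circular ensembles converge to $\mathrm{Sine}_\beta$ \cite{KS}. For stationary point processes of a common finite intensity, weak convergence implies convergence of the Palm distributions \cite{Kallenberg}. This identifies $\cp_\infty$.

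Comparing any ensemble with large circular ones, we now have
\begin{equation}\label{goodrate}
\W(\cp_j,\cp_\infty)\le C_\eps R^{\eps-1}\qquad\text{at every $R$-good index }j.
\end{equation}
This proves \eqref{single}. Bounded values of $d_j$ are covered by $\W\le C$.

\emph{The average.} Take a deep block $[-K,K]$ with $K$ divisible by $4$. Lemma \ref{force} and \eqref{regular} give $(\max_ia_i)(\bar h_{K/2}-\bar h_{-K/2})\le C_\eps K^\eps$. Apply the weak maximal inequality to the nonnegative increments of $\bar h$. For $R^2\le K/4$, it shows that at most $C_\eps K^\eps R^2$ indices $|j|\le K/4$ violate \eqref{good}.

Group these indices by the largest power of two $R\le\sqrt K/2$ for which they are good. Each group has at most $C_\eps K^\eps R^2$ members, and at most $C_\eps K^\eps$ indices belong to no group. By \eqref{goodrate},
\[
\sum_{|j|\le K/4}\W(\cp_j,\cp_\infty)\le C_\eps K^{1/2+2\eps}.
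\]
The indices with $d_j\ge\sqrt N$ are covered by the central parts of $O(\log^2N)$ deep blocks. The other indices contribute $O(\sqrt N)$. This proves \eqref{average}. \qed

\subsection{Application to non-convex potentials}

Because the constants do not depend on the potential, Theorem \ref{T2} can be applied after conditioning.

\begin{corollary}
Let $U=N\sum V(\lambda_i)$, with $V$ continuous on $\R$ and $V(x)/\log|x|\to\infty$. Suppose that, near a point $E$, $V$ is $C^2$ and the limiting level distribution $\mu$ has a density bounded below by a positive constant. If $j/N\to\mu((-\infty,E])$, then $\cp_j\to\cp_\infty$ in $L^1$.
\end{corollary}

\begin{proof}
Fix $d$ and a small $u>0$. The empirical measure converges to $\mu$ in probability \cite{AGZ}. So, with probability tending to one, $[E-u,E+u]$ contains the levels with $|i-j|\le d+1$ and at least $c_VuN$ others. Condition on the levels with $|i-j|>d$. The remaining ones are confined between their two neighbours by the potential $NV(x)-\beta\sum_{|i-j|>d}\log|x-\lambda_i|$. Its second derivative is at least $N(V''(x)+\beta c_V/(4u))$, which is positive for small $u$. Apply Theorem \ref{T2}, and let first $N$ and then $d$ tend to infinity.
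\end{proof}

\section{Optimality of the logarithmic rate}\label{S5}

We prove Theorem \ref{T3}. Index the $N=2d+1$ levels by $[-d,d]$. On ordered configurations put
\[
U_t=\sum_ic_i\lambda_i+t(s_0-s_{-1}),\qquad c_i=\max(-2,\min(i,2)).
\]
For $0\le t\le1/3$, the coefficients of this linear form are nondecreasing and have sum zero. Its symmetric extension is the maximum of the form over permutations, and so is convex. Thus $U_t$ defines an admissible ensemble on $H_N$.

\emph{The central spacing.} We first show that $a_0\ge c/\log d$ when $t=0$. For $y>0$ put
\[
\zeta_i=\frac1{\lambda_i-\lambda_0-\ii y},\qquad S=\sum_i\zeta_i,\qquad A=\im S\ge\frac1y,\qquad Z=\sum_i|\zeta_i|,\qquad v_i=-\im(\overline S\zeta_i).
\]
Then $\sum v_i=0$ and $\sum|v_i|\le2AZ$. Using $\sum|\zeta_i|^2=A/y$, one finds
\[
\sum_iv_ih_i=\im\Big(\overline S\sum_{i<j}\zeta_i\zeta_j\Big)=\tfrac12|S|^2A+O(|S|A/y),\qquad|\operatorname{div}v|\le3|S|A/y .
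\]
Identity \eqref{ward} holds with $g_i=c_i$, and $|c_i|\le2$. After absorbing the terms $|S|A/y$, it gives $\E A^3\le Cy^{-2}\E A+C\,\E AZ$. By H\"older's inequality,
\[
\|A(y)\|_3^2\le Cy^{-2}+C\|Z(y)\|_3 .
\]
Let $A_*=\sup_{y\ge y_0}\|A(y)\|_3$, which is finite and at least $1/y_0$. We have $Z(y)\le C\int_y^\infty A(u)\,du/u$ and $A(u)\le N/u$. Hence $\|Z(y)\|_3\le CA_*\log N$ for $y\ge y_0$, and therefore
\[
A_*\le C/y_0+C\log N .
\]
Take $y_0=2(m_M-m_0)$. By Markov's inequality, $A(y_0)\ge M/(2y_0)$ with probability at least $1/2$. For a large constant $M$ this forces $y_0\ge c/\log N$. By \eqref{adjacent}, $a_0\ge c/\log d$.

\emph{The central ratio.} Let $r=s_0/s_{-1}$ and $Y=s_0-s_{-1}$. At $t=0$ the law is invariant under reflection, which changes the signs of $Y$ and $\log r$. These two variables always have the same sign. So the expectation $\E_t$ for the energy $U_t$ satisfies
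\[
|\E_t\log r|=\frac{\E_0[\log r\,\sinh tY]}{\E_0\cosh tY}\ge\frac{t\,\E_0|Y\log r|}{\E_0\cosh tY}.
\]
Theorem \ref{T1} gives $\mathbb P(r\ge2)\ge c$. Together with \eqref{moments}, this gives $\E_0|Y\log r|\ge ca_0$. Choose $t=\min(1/3,c/a_0)$ with $c$ small. The exponential tails of the spacings then bound the denominator by $C$. Therefore
\[
|\E_t\log r|\ge c\min(a_0,1)\ge c/\log d .
\]
Under $\cp_\infty$ the mean of $\log r$ is zero, as it is for every circular ensemble. This proves Theorem \ref{T3}. \qed

\section{Distribution of the overlapping ratios}\label{S6}

The $q$th overlapping ratio is $(\lambda_{j+q+2}-\lambda_{j+1})/(\lambda_{j+q+1}-\lambda_j)$. For random matrices, its density was computed in \cite{source} for $q=1$ and the Hermite ensemble with $N=4$. The tails found there are $r^{3\beta+1}$ and $r^{-3\beta-3}$.

\begin{corollary}
Let $q\ge1$ and $\alpha_q=q+\beta(q+1)(q+2)/2$. In every admissible ensemble and at every index, the density of the $q$th overlapping ratio is asymptotic to a multiple of $r^{\alpha_q}$ at zero and to a multiple of $r^{-2-\alpha_q}$ at infinity. Both amplitudes lie between positive constants depending only on $\beta$ and $q$. The relative error with respect to the $\mathrm{Sine}_\beta$ density is bounded by the right side of \eqref{relative}, with $k=q+1$.
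\end{corollary}

\begin{proof}
Use \eqref{form} with $k=q+1$. Write $f=t(u_1,\dots,u_q,1)$ with $0<u_1<\dots<u_q<1$. The overlapping ratio is $t/(1+tu_q)$. The density of $(t,u)$ is $t^{\alpha_q}\Delta(0,u,1)^\beta$ times a function which tends, uniformly in $u$ as $t\to0$, to $\nu_j(-1,0,\dots,0)^{-p}$. By \eqref{lip}, this gives the behaviour at zero. Reflection of the spectrum gives the behaviour at infinity. Finally, a uniform bound on a relative error is preserved when both laws are pushed forward by the same map.
\end{proof}

The exponent $\alpha_q$ is the one familiar from higher-order spacing distributions \cite{AS}.

\section{Conclusions}\label{S7}

For convex symmetric energies, the potential, the matrix size and the position in the spectrum enter the joint density of ratios only through a convex gauge. This determines the tails at every finite $N$. The gauge approaches a universal one at every index far from the ends of the spectrum. The largest possible value of $\W(\cp_j,\cp_\infty)$ among indices with $d_j\ge d$ is $(\log d)^{-1+o(1)}$.

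We have not determined the best exponents in \eqref{average} and \eqref{relative}. We also do not know whether \eqref{single} can be improved for energies of the form $\sum V(\lambda_i)$.

\end{document}
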